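# SECOND-ORDER COMPOSED SENSITIVITY FOR EVERY ORDERING CONE: A RIGIDITY THEOREM FOR DEFINABLE CONVEX CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which feasible set maps have the property that the second-order composed contingent derivative commutes with Benson proper minimization for every ordering cone. We answer this for maps into $\mathbb R^m$ with line-free values, given by finitely many jointly convex, definable $C^{1,1}$ inequalities that satisfy the Slater condition on an open convex parameter set. The property holds if and only if only finitely many one-sided normals occur at the corners of the feasible sets. For $m\ge3$, this means that either all feasible sets are smooth, or all are polyhedra with a common constraint matrix. Otherwise the formula fails for an open set of ordering cones, which contains an orthogonal image of any prescribed cone. Examples show that $C^{1,1}$ cannot be weakened to $C^{1,\alpha}$ with $\alpha<1$, and that definability cannot be replaced by $C^\infty$ smoothness.

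**Key words:** *second-order composed contingent derivatives, proper perturbation map, Benson proper efficiency, ordering cone, o-minimal structure*

**Mathematics Subject Classification:** *49J53, 52A20, 90C29, 90C31*

## 1 Introduction

Sensitivity analysis in vector optimization compares the derivative of the efficient frontier with the efficient frontier of a derivative. For contingent derivatives, this comparison goes back to Tanino [17]. In the convex case, Tanino [18] obtained an exact formula at normally minimal points. Further convex results are due to Shi [16] and to Kuk, Tanino and Tanaka [12], and coderivative formulas are given in [1]. Second- and higher-order versions appear in [19, 20]. The recent second-order formula of Bao and Cao [5] for structured constraint systems assumes uniform Henig efficiency.

The second-order composed contingent derivative $D''$ of [10, 21] was applied to perturbation maps by Liang, Wan and He [13]; see also Anh [2]. For a feasible set map $F$ and an ordering cone $C$, let $G_C(x)=\operatorname{PrMin}(F(x),C)$ be the set of Benson proper minimal points of $F(x)$. The formula in question is

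$$D''G_C(\hat x,\hat y,\hat u,\hat v)(x)=\operatorname{PrMin}\big(D''F(\hat x,\hat y,\hat u,\hat v)(x),C\big)\quad\text{for all }\hat u,\hat v,x. \tag{1.1}$$

In [13, Theorem 3.10] the inclusion $\supset$ is obtained from minicompleteness, a compact base and a domination property. In [13, Theorem 3.13] the inclusion $\subset$ is obtained for $C$-convex $F$ when $\hat x\in\operatorname{int}(\operatorname{dom}F)$ and $\hat y$ is *normally* Benson proper minimal.

Normality is a joint condition on $F$ and $C$, although $F$ describes constraints and $C$ describes preferences. It holds automatically at smooth points of $F(\hat x)$. For polyhedral problems it is not needed, since the properly efficient set is then a union of faces, a fact going back to Arrow, Barankin and Blackwell [3]. This suggests two questions. Which other maps $F$ satisfy (1.1) whatever the ordering cone? For the remaining maps, can normality at least be dropped for a generic cone?

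Theorem 3.9 answers both questions for finite-dimensional systems of jointly convex, definable $C^{1,1}$ inequalities in the objective space, assuming the Slater condition and line-free values. With three or more objectives, there are no other examples: the feasible sets are all smooth, or they are polyhedra in which only the right-hand side moves. With two objectives, the condition is that the one-sided slopes at corners take finitely many values. In every other case, (1.1) fails at some Benson proper point for each cone in an open set, and $D''G_C$ then contains a vector that is not even minimal in $D''F$. The sensitivity results cited above give sufficient conditions for one fixed cone. To our knowledge, no such classification has been given before, even for the first-order formula, which is the case $(\hat u,\hat v)=(0,0)$ of (1.1).

Section 2 collects the definitions and the assumptions. Section 3 proves the classification and gives examples showing its limits. It also contains a necessary condition that is valid for every map with closed convex graph.

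## 2 Preliminaries

Throughout, $X=\mathbb R^n$ with $n\ge0$, $Y=\mathbb R^m$ with $m\ge2$, $Z=X\times Y$ and $d=n+m$. We write $\operatorname{pos}A$ for the convex cone generated by $A$, and $N_A(y)$ for the normal cone of a convex set $A$ at $y$.

An *ordering cone* is a closed convex pointed cone $C\subset Y$ with nonempty interior. Let $C^*$ be its negative dual cone, and put

$$\sigma_C(\phi)=\max\{\langle\phi,c\rangle: c\in C,\ \|c\|=1\},\qquad U_C=\operatorname{int}C^*=\{\phi:\sigma_C(\phi)<0\}.$$

The function $\sigma_C$ is $1$-Lipschitz. The distance between two ordering cones is the Hausdorff distance between their intersections with the unit sphere.

**Definition 2.1** ([6]). A point $y\in A\subset Y$ is *Benson proper minimal*, written $y\in\operatorname{PrMin}(A,C)$, if $\operatorname{clcone}(A+C-y)\cap(-C)=\{0\}$.

If $A$ is convex and $y\in A$, then separating this cone from a compact base of $-C$ gives the standard criterion

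$$y\in\operatorname{PrMin}(A,C)\iff N_A(y)\cap U_C\neq\emptyset. \tag{2.1}$$

Such a point is *normally* Benson proper minimal [13] if $N_{A+C}(y)\subset U_C\cup\{0\}$.

**Definition 2.2** ([4, 10, 21]). The contingent cone $T(S,z)$ consists of all $w$ for which there are $t_l\downarrow0$ and $w_l\to w$ with $z+t_lw_l\in S$. It is empty if $z\notin\operatorname{cl}S$. For $F:X\to2^Y$, $z\in\operatorname{gph}F$ and $w\in Z$, the maps $DF(z)$ and $D''F(z,w)$ have graphs $T(\operatorname{gph}F,z)$ and $T(T(\operatorname{gph}F,z),w)$, respectively.

For a convex set $S\subset Z$ with sections $S(x)=\{y:(x,y)\in S\}$, put

$$P_C(S)=\{(x,y):y\in\operatorname{PrMin}(S(x),C)\}.$$

If $S=\operatorname{gph}F$, then $P_C(S)=\operatorname{gph}G_C$, and (1.1) at $z=(\hat x,\hat y)$ reads

$$T(T(P_C(S),z),w)=P_C\big(T(T(S,z),w)\big)\quad\text{for all }w\in Z.$$

**Definition 2.3.** An ordering cone $C$ is *admissible* for $F$ on $\Omega\subset X$ if (1.1) holds at every $(\hat x,\hat y)\in\operatorname{gph}G_C$ with $\hat x\in\Omega$.

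The main theorem uses the following assumptions.

- **(A1)** $F(x)=\{y\in Y:g_i(x,y)\le0,\ i=1,\dots,p\}$, where the $g_i:Z\to\mathbb R$ are convex and differentiable with locally Lipschitz gradients.
- **(A2)** $\Omega\subset X$ is nonempty, open and convex. For each $x\in\Omega$, the set $F(x)$ contains no line, and there is a Slater point $\bar y$, that is, $g_i(x,\bar y)<0$ for all $i$.
- **(A3)** The set $\Omega$ and the restrictions of the $g_i$ to an open neighborhood of $\operatorname{gph}F\cap(\Omega\times Y)$ are definable in one o-minimal structure on the real field.

Assumption (A3) holds for semialgebraic data and for data built from polynomials, $\exp$ and $\log$. It also holds for real-analytic $g_i$ if $\Omega$ is a ball and the values of $F$ are bounded; see [8]. We use it only through $C^1$ cell decomposition [7, Chapter 7]. This states that a definable set has a finite partition into connected definable $C^1$ submanifolds, compatible with finitely many given definable subsets, on each of which finitely many given definable functions are $C^1$.

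Assume (A1) and (A2), and let $S=\operatorname{gph}F$. Put $I(z)=\{i:g_i(z)=0\}$. The part of the boundary of $S$ lying over $\Omega$ is

$$\Gamma=\{z\in S\cap(\Omega\times Y):I(z)\ne\emptyset\}.$$

Let $z=(x,y)\in\Gamma$ and let $\bar y$ be a Slater point for $x$. By convexity,

$$\langle\nabla_yg_i(z),\bar y-y\rangle<0\quad\text{for all }i\in I(z). \tag{2.2}$$

Hence $\nu_i=\nabla_yg_i/\|\nabla_yg_i\|$ is defined and Lipschitz near $z$ for $i\in I(z)$. The usual formulas under the Slater condition [15, Section 23] give

$$N(z):=N_{F(x)}(y)=\operatorname{pos}\{\nu_i(z):i\in I(z)\},$$
$$K_z:=T(S,z)=\{w:\langle\nabla g_i(z),w\rangle\le0\ \text{for all } i\in I(z)\}.$$

The cone $N(z)$ is pointed by (2.2). For $w\in K_z$ let $I(z,w)=\{i\in I(z):\langle\nabla g_i(z),w\rangle=0\}$. By (2.1),

$$w\in P_C(K_z)\iff\operatorname{pos}\{\nu_i(z):i\in I(z,w)\}\cap U_C\ne\emptyset. \tag{2.3}$$

**Lemma 2.4.** *Assume (A1) and (A2), and let $z\in\Gamma$.*

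(i) *If $z_l=z+t_lw_l\in\Gamma$, $t_l\downarrow0$ and $w_l\to w$, then $w\in K_z$ and $I(z_l)\subset I(z,w)$ for large $l$.*

(ii) *If $w\in K_z$ and $I(z,w)\ne\emptyset$, then there are points $z(s)\in\Gamma$ with $z(s)=z+sw+o(s)$ as $s\downarrow0$.*

(iii) *If $z_l\to z$ in $\Gamma$, $I(z_l)=J$ for all $l$, $\phi_l\in N(z_l)$ and $\phi_l\to\phi$, then $\phi\in\operatorname{pos}\{\nu_i(z):i\in J\}\subset N(z)$.*

*Proof.* Part (i) follows from the first-order expansion of the $g_i$.

For (ii), let $e=(0,\bar y-y)$ and $\eta>0$. By (2.2), for all small $s$ we have $z+s(w+\eta e)\in\operatorname{int}S$ and $z+s(w-\eta e)\notin S$. The segment between these points meets $\Gamma$, and $\eta$ is arbitrary.

For (iii), write $\phi_l$ as a nonnegative combination of the $\nu_i(z_l)$, $i\in J$. The coefficients are bounded by (2.2), so we may pass to the limit along a subsequence. □

## 3 Second-order Composed Contingent Derivative of the Perturbation Map under Arbitrary Ordering Cones

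We begin with two results for arbitrary closed convex graphs. Part (i) of the first is a version of a known inclusion (compare [13, Theorem 3.10] and [18]). Its proof uses a dilating cone in the sense of Henig [9].

**Lemma 3.1.** *Let $S=\operatorname{gph}F$ be closed and convex, $z\in P_C(S)$ and $K=T(S,z)$.*

(i) $P_C(K)\subset T(P_C(S),z)$.

(ii) *If $K$ is polyhedral, then (1.1) holds at $z$ if and only if $T(P_C(S),z)\subset P_C(K)$.*

*Proof.* (i) Let $w=(u,v)\in P_C(K)$ and $\phi\in N_{K(u)}(v)\cap U_C$. The ordering cone

$$C'=\{c:\langle\phi,c\rangle\le\tfrac12\sigma_C(\phi)\|c\|\}$$

contains $C\setminus\{0\}$ in its interior. Take $(x_l,y_l)=z+t_lw_l\in S$ with $t_l\downarrow0$ and $w_l\to w$, and put $A_l=S(x_l)\cap(y_l-C')$.

We claim that $\sup_{y\in A_l}\|y-y_l\|=o(t_l)$. Otherwise, by convexity, there are $\varepsilon>0$ and, along a subsequence, $c_l\in C'$ with $\|c_l\|=\varepsilon$, $c_l\to c$ and $y_l-t_lc_l\in S(x_l)$. Then $v-c\in K(u)$ and $\langle\phi,-c\rangle>0$, contrary to the choice of $\phi$.

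So for large $l$, $\phi$ attains its maximum on $A_l$ at some $y_l'=y_l+o(t_l)$, and $S(x_l)\cap(y_l'-C')=\{y_l'\}$. Separating $S(x_l)$ from $y_l'-\operatorname{int}C'$ gives a nonzero normal to $S(x_l)$ at $y'_l$ that is nonpositive on $C'$. It lies in $U_C$. Thus $(x_l,y_l')\in P_C(S)$, which proves (i).

(ii) Necessity is the case $w=0$ of (1.1). Conversely, the inclusion and (i) give $T(P_C(S),z)=P_C(K)$. It remains to show that $T(P_C(K),w)=P_C(T(K,w))$.

Both sides are empty if $w\notin K$. If $w\in K$, then $K$ agrees near $w$ with $w+K'$, where $K'=T(K,w)$. By (2.1), $P_C(K)$ agrees near $w$ with $w+P_C(K')$. The set $P_C(K')$ is a union of faces of the polyhedral cone $K'$, so it is empty or a closed cone. Hence it equals its contingent cone at $0$. □

The next result shows that a corner such as the apex of a three-dimensional Lorentz cone is incompatible with the validity of (1.1) for all cones. Recall that $DF(\hat x,\hat y)(0)=T(F(\hat x),\hat y)$ if the graph is convex and $\hat x\in\operatorname{int}(\operatorname{dom}F)$.

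**Proposition 3.2.** *Let $\operatorname{gph}F$ be closed and convex, and let $z=(\hat x,\hat y)\in\operatorname{gph}F$. If (1.1) holds at $z$ for every ordering cone $C$ with $\hat y\in G_C(\hat x)$, then $V=DF(z)(0)$ is a polyhedral cone.*

*Proof.* First, $\operatorname{PrMin}(V,C)$ is closed for every $C$. Indeed, if it is nonempty, then some $\phi\in U_C$ is nonpositive on $V\supset F(\hat x)-\hat y$. Hence $\hat y\in G_C(\hat x)$, and (1.1) identifies $\operatorname{PrMin}(V,C)$ with the closed set $DG_C(z)(0)$.

Next we show that, for each $v\in V$, the cone $V+\mathbb Rv$ of feasible directions at $v$ is closed. Otherwise there is $c\in T(V,v)$ with $v+tc\notin V$ for all $t>0$. Let $v_t$ be the projection of $v+tc$ onto $V$, and let $\phi_t\in N_V(v_t)$ be the unit vector in the direction of $v+tc-v_t$. Then

$$0<\langle\phi_t,v+tc-v_t\rangle\le t\langle\phi_t,c\rangle.$$

Choose $t_l\downarrow0$ with $\phi_{t_l}\to\phi$. Let $-C$ be the convex cone generated by $c$ and the closed ball with center $\phi$ and radius $1/2$. For large $l$, $\phi_{t_l}$ is positive on this compact generating set. So $C$ is an ordering cone and $v_{t_l}\in\operatorname{PrMin}(V,C)$. But $v_{t_l}\to v$, and $v\notin\operatorname{PrMin}(V,C)$ because every normal at $v$ is nonnegative on $-c\in C\setminus\{0\}$. This contradicts closedness.

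It remains to apply a classical polyhedrality criterion (compare Klee [11] and Mirkil [14]), whose proof we recall. Use induction on the codimension of $L=V\cap(-V)$; the case $V=L$ is trivial. For $v\in V\setminus L$, the closed cone $V+\mathbb Rv$ has a larger lineality space. Its cones of feasible directions are closed, since $V+\mathbb Rv+\mathbb Rv'=V+\mathbb R(v+v')$ for $v'\in V$. It is therefore finitely generated, and so it agrees with $V$ near $v$. By compactness of the unit sphere, the pointed cone $V\cap L^\perp$ has finitely many extreme rays. □

From now until Theorem 3.9 we assume (A1) and (A2).

**Definition 3.3.** A point $z\in\Gamma$ is *smooth* if $N(z)$ is a ray, and then $\nu(z)$ denotes its unit vector. Otherwise $z$ is a *corner*. The set $\mathcal E$ of *corner normals* consists of all limits $\lim\nu(z_l)$, where the $z_l\in\Gamma$ are smooth points converging to a corner. The set $F(x)$ is *smooth* if it has no corners.

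The subdifferential of a finite convex function is the convex hull of the limits of its gradients [15, Theorem 25.6]. Applied to the gauge of $F(x)-\bar y$, this gives

$$N(z)=\operatorname{pos}(N(z)\cap\mathcal E)\quad\text{for every corner }z. \tag{3.1}$$

We shall also use the following observation:

$$\text{a unit vector normal to }F(x)\text{ at both a smooth point and a corner lies in }\mathcal E. \tag{3.2}$$

Indeed, that vector is normal at each point of the open segment joining the two points. Every normal at such a point is also normal at the smooth endpoint. So the open segment consists of smooth points with the given normal.

The sets $F(x)$, $x\in\Omega$, have the common recession cone $R=\{v:S+(0,v)\subset S\}$, which is pointed. Let $\Theta$ be the set of unit vectors that are negative on $R\setminus\{0\}$, that is, the unit vectors interior to the polar cone of $R$. It is a nonempty connected open subset of the sphere. We have:

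$$\text{if }(x_l,y_l)\in S,\ x_l\to x,\ \theta_l\to\theta\in\Theta\text{ and }\inf_l\langle\theta_l,y_l\rangle>-\infty,\text{ then }(y_l)\text{ is bounded.} \tag{3.3}$$

Otherwise a cluster point of $y_l/\|y_l\|$, along a subsequence with $\|y_l\|\to\infty$, would be a unit vector $v\in R$ with $\langle\theta,v\rangle\ge0$. In particular, each $\theta\in\Theta$ attains its maximum on each $F(x)$, $x\in\Omega$.

Put $\Lambda=\Omega\times(\Theta\setminus\mathcal E)$. Let $\Lambda_s$ consist of the pairs $(x,\phi)\in\Lambda$ for which $\phi$ is normal to $F(x)$ at a smooth point. Let $\Lambda_c$ consist of those for which $\phi$ is normal at a corner.

**Lemma 3.4.** *If $\mathcal E$ is finite, then $\Lambda_s$ and $\Lambda_c$ partition $\Lambda$ into two relatively closed sets.*

*Proof.* The two sets cover $\Lambda$ by (3.3), and they are disjoint by (3.2).

Let $(x_l,\phi_l)\to(x,\phi)$ in $\Lambda$, with $\phi_l\in N(x_l,y_l)$. A Slater point $\bar y$ for $x$ belongs to $F(x_l)$ for large $l$, so $\langle\phi_l,y_l\rangle\ge\langle\phi_l,\bar y\rangle$. By (3.3) we may assume that $y_l\to y$. Lemma 2.4(iii) then gives $\phi\in N(x,y)$.

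If all $(x_l,y_l)$ are smooth, then $(x,y)$ is smooth, because $\phi\notin\mathcal E$. If all are corners, then by (3.1), along a subsequence, the cones $N(x_l,y_l)$ contain the same two distinct elements of $\mathcal E$. So does $N(x,y)$, and $(x,y)$ is a corner. □

**Proposition 3.5.** *Let $m\ge3$ and let $\mathcal E$ be finite. Then either $F(x)$ is smooth for all $x\in\Omega$, or*

$$F(x)=\{y:\langle a,y\rangle\le h_x(a)\ \text{for all }a\in\mathcal E\}\quad\text{for all }x\in\Omega, \tag{3.4}$$

*where $h_x$ is the support function of $F(x)$, which is finite on $\mathcal E$.*

*Proof.* Each $a\in\mathcal E$ equals $\nu_i(z_0)$ for some corner $z_0$ and some $i\in I(z_0)$. Since $\langle\nabla g_i(z_0),z-z_0\rangle\le0$ for $z\in S$, the number $h_x(a)$ is finite.

The set $\Theta$ is a connected manifold of dimension at least two, so $\Theta\setminus\mathcal E$ is connected. By Lemma 3.4, $\Lambda=\Lambda_c$ or $\Lambda=\Lambda_s$. Fix $\theta\in\Theta$.

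Suppose that $\Lambda=\Lambda_c$, and let $y'$ belong to the right-hand side of (3.4). By (3.1), each $\phi\in\Theta\setminus\mathcal E$ is a nonnegative combination of elements of $\mathcal E$ that are normal to $F(x)$ at one common point. Hence $\langle\phi,y'\rangle\le h_x(\phi)$, and this inequality holds for all $\phi\in\Theta$. If $y'\notin F(x)$, choose $\psi$ with $\langle\psi,y'\rangle>h_x(\psi)$. For small $\varepsilon>0$, the vector $\psi+\varepsilon\theta$ satisfies the same strict inequality and is a positive multiple of an element of $\Theta$. This contradiction proves (3.4).

Suppose that $\Lambda=\Lambda_s$ and that $(x,y)$ is a corner. Choose a unit vector $\phi\in N(x,y)\setminus\mathcal E$. For small $\varepsilon>0$, the normalization of $\phi+\varepsilon\theta$ lies in $\Theta\setminus\mathcal E$. It is therefore the normal at a smooth point $(x,y_\varepsilon)$. From

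$$\langle\phi+\varepsilon\theta,y_\varepsilon-y\rangle\ge0\ge\langle\phi,y_\varepsilon-y\rangle$$

we get $\langle\theta,y_\varepsilon\rangle\ge\langle\theta,y\rangle$. By (3.3), $y_\varepsilon$ has a cluster point $y'$ as $\varepsilon\downarrow0$, and $\phi\in N(x,y')$. If $(x,y')$ is a corner, then $\phi\in\mathcal E$ by definition. If it is smooth, then $\phi\in\mathcal E$ by (3.2). Both are impossible, so there are no corners. □

**Proposition 3.6.** *If $\mathcal E$ is finite, then every ordering cone is admissible for $F$ on $\Omega$.*

*Proof.* Let $z=(\hat x,\hat y)\in P_C(S)$ with $\hat x\in\Omega$, and let $w\in T(P_C(S),z)$. Take $z_l=(x_l,y_l)=z+t_lw_l\in P_C(S)$ with $t_l\downarrow0$ and $w_l\to w$. By Lemma 2.4(i), we may assume that $I(z_l)=J\subset I(z,w)$ for all $l$. By Lemma 3.1(ii) and (2.3), it suffices to show that

$$H=\operatorname{pos}\{\nu_i(z):i\in J\}$$

meets $U_C$. If $z$ is smooth, then $H=N(z)$ and we are done. So let $z$ be a corner.

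If $N(z_l)$ takes the same value for infinitely many $l$, then this value meets $U_C$ and lies in $H$ by Lemma 2.4(iii). This settles the case $m\ge3$, where (3.4) holds. By (3.1), it also settles the case where infinitely many $z_l$ are corners or are smooth with $\nu(z_l)\in\mathcal E$.

There remains the case where $m=2$, the $z_l$ are smooth, and $\phi_l=\nu(z_l)\in U_C\setminus\mathcal E$. Then $\phi_l\to\phi\in H$. Suppose that $\phi\notin U_C$. The unit vectors in $U_C$ form an open arc of length less than $\pi$, and $\phi$ is one of its endpoints. Choose a unit vector $\psi\in N(z)\cap U_C$. The open subarc between $\phi$ and $\psi$ lies in $\operatorname{int}N(z)$, hence in $\Theta$, and it contains $\phi_l$ for large $l$. Thus $(\hat x,\phi_l)\in\Lambda_c$ and $(x_l,\phi_l)\in\Lambda_s$. Since $\Omega\times\{\phi_l\}$ is connected, this contradicts Lemma 3.4. Hence $\phi\in H\cap U_C$. □

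For the converse we also assume (A3). The set of corners is then definable. Partition it into finitely many connected definable $C^1$ submanifolds, called *cells*, such that on each cell:

- the set $I(z)$ is constant, and the maps $\nu_i$, $i\in I(z)$, are $C^1$;
- for $i,j\in I(z)$, each of the relations $\nu_i(z)=\nu_j(z)$ and $N(z)=\operatorname{pos}\{\nu_i(z),\nu_j(z)\}$ holds everywhere or nowhere.

If $z$ lies in a cell $M$, the active gradients $\nabla g_i(z)$ are orthogonal to the tangent space $T_zM$. Two of them have linearly independent $Y$-components. Hence $\dim M\le d-2$. We call $M$ a *ridge* if $\dim M=d-2$.

On a ridge, the active gradients span the plane $(T_zM)^\perp$, which projects injectively into $Y$. So $N(z)$ is two-dimensional, and there are fixed indices $i,j$ with $N(z)=\operatorname{pos}\{\nu_i(z),\nu_j(z)\}$ on $M$. We call $\alpha=\nu_i|_M$ and $\beta=\nu_j|_M$ the *side normals* of $M$.

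By injectivity, each active gradient $\nabla g_k(z)$ is a nonnegative combination of $\nabla g_i(z)$ and $\nabla g_j(z)$. Both coefficients are positive unless $\nu_k(z)\in\{\alpha(z),\beta(z)\}$. Consequently,

$$z\in M,\quad w\in K_z\setminus T_zM,\quad k\in I(z,w)\quad\Longrightarrow\quad\nu_k|_M=\alpha\ \text{ or }\ \nu_k|_M=\beta. \tag{3.5}$$

No independence of the active gradients is assumed, so corners may be degenerate. The next lemma shows that the ridges nevertheless control all corner normals.

**Lemma 3.7.** *Assume (A1)–(A3). If both side normals are constant on every ridge, then $\mathcal E$ is finite.*

*Proof.* Let $\mathcal E_0$ be the finite set of values of the side normals. Let $\phi=\lim\nu(z_l)$, where the $z_l$ are smooth points converging to a corner $z$. Given $\varepsilon>0$, we find an element of $\mathcal E_0$ within $\varepsilon$ of $\phi$. This will prove that $\mathcal E\subset\mathcal E_0$.

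Put $J=\{i\in I(z):\nu_i(z)=\phi\}$ and $J'=I(z)\setminus J$. Since $S$ is convex with nonempty interior, $z$ has arbitrarily small neighborhoods $W$ in $\Gamma$ that are graphs of continuous functions over open balls of dimension $d-1$. Choose $W$ so small that, for $z'\in W$, $i\in J$ and $j\in J'$,

$$I(z')\subset I(z),\qquad\|\nu_i(z')-\phi\|<\varepsilon,\qquad\nu_i(z')\ne\nu_j(z').$$

The sets

$$W_1=\{z'\in W:I(z')\subset J\},\qquad W_2=\{z'\in W:I(z')\subset J'\}$$

are disjoint and open in $W$. The first contains $z_l$ for large $l$.

The second is also nonempty. The pointed polyhedral cone $N(z)$ has an extreme ray not containing $\phi$. Choose $v\in Y$ that is nonpositive on $N(z)$ and vanishes there exactly on this ray. Then $w=(0,v)\in K_z$ and $\emptyset\ne I(z,w)\subset J'$. Parts (ii) and (i) of Lemma 2.4 give points of $W_2$.

Let $\Sigma_0$ be the union of the cells of dimension at most $d-3$. Its projection onto the ball underlying $W$ has codimension at least two, so $W\setminus\Sigma_0$ is connected and dense in $W$. Hence there is $z_0\in W\setminus\Sigma_0$ that lies in the closure of $W_1$ but not in $W_1$. It does not lie in $W_2$ either. So $I(z_0)$ meets both $J$ and $J'$, and $z_0$ is a corner lying on a ridge $M$.

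Choose $z_l'\in W_1$ converging to $z_0$, with a common active index $k\in J$. These points are not in $M$, since the active set on $M$ meets $J'$. As $M$ is locally closed, for large $l$ there is a point $p_l\in M$ nearest to $z_l'$. Along a subsequence,

$$p_l\to z_0,\qquad\frac{z_l'-p_l}{\|z_l'-p_l\|}\to e,\qquad e\perp T_{z_0}M.$$

For $i\in I(z_0)$ we have $g_i(z_l')\le0=g_i(p_l)$, with equality for $i=k$. The mean value theorem gives $e\in K_{z_0}$ and $k\in I(z_0,e)$. By (3.5), $\nu_k(z_0)\in\mathcal E_0$. Finally, $\|\nu_k(z_0)-\phi\|<\varepsilon$. □

Now suppose that a side normal varies. We position the ordering cone so that this normal crosses the boundary of $C^*$ while the ridge stays properly efficient. By Lipschitz continuity, a whole sector of the adjacent boundary sheet then becomes properly efficient. The derivative of $F$ does not detect this sector.

**Proposition 3.8.** *Assume (A1)–(A3), and suppose that a side normal of some ridge is not constant. Let $C_0$ be any ordering cone. Then there are an orthogonal matrix $Q$ and a neighborhood of $QC_0$ such that, for every ordering cone $C$ in this neighborhood, there exist*

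$$z\in P_C(S)\cap\Gamma,\qquad 0\ne w\in T(P_C(S),z)\cap P_C(K_z),\qquad c\in C\setminus\{0\}$$

*with*

$$c\in D''G_C(z,w)(0)\quad\text{and}\quad0\in D''F(z,w)(0). \tag{3.6}$$

*In particular, $c$ is not a minimal point of $D''F(z,w)(0)$, and $C$ is not admissible.*

*Proof.* **Step 1: choice of the cones.** Say $\alpha$ is not constant on the ridge $M$. Since $M$ is connected, there is a $C^1$ curve $p(t)$ in $M$ such that $a(t)=\alpha(p(t))$ satisfies $a'(0)\ne0$. Put $b(t)=\beta(p(t))$.

Neither $b(0)$ nor $a'(0)$ is parallel to $a(0)$, the latter because $\|a(t)\|=1$. After reversing $t$ if necessary, we can therefore choose a unit vector $c_0$ with

$$\langle a(0),c_0\rangle=0,\qquad\langle b(0),c_0\rangle<0,\qquad\langle a'(0),c_0\rangle<0.$$

A compact base of $C_0$ has an exposed point, so $C_0$ has an exposed ray. Choose an orthogonal $Q$ that sends this ray to $\mathbb R_+c_0$ and an exposing unit vector to $a(0)$. Then $a(0)$ is nonpositive on $C_1=QC_0$ and vanishes there only on $\mathbb R_+c_0$.

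For small $\lambda>0$ we have $\sigma_{C_1}(a(0)+\lambda b(0))<0$. This is because $b(0)$ is negative near $c_0$, while $a(0)$ is negative and bounded away from zero on the other unit vectors of $C_1$. Fix such a $\lambda$. By continuity and compactness, there are $\gamma,\rho,\delta>0$ such that, for $|t|\le\delta$ and $C=C_1$,

$$\langle a'(t),c'\rangle\le-\gamma\quad\text{whenever }\|c'-c_0\|\le\rho, \tag{3.7}$$

$$\sigma_C(a(t)+\lambda b(t))<0, \tag{3.8}$$

$$\langle a(t),c'\rangle<0\quad\text{for all unit }c'\in C\text{ with }\|c'-c_0\|\ge\rho. \tag{3.9}$$

From (3.7) and (3.9) we obtain, again for $C=C_1$,

$$\sigma_C(a(\delta))<0<\sigma_C(a(-\delta)). \tag{3.10}$$

By compactness, (3.8)–(3.10) remain true for all $C$ in a neighborhood of $C_1$. Fix such a $C$.

**Step 2: choice of the point.** By (3.10), there are $\tau\in(-\delta,\delta)$ and a unit vector $c\in C$ with

$$\sigma_C(a(\tau))=\langle a(\tau),c\rangle=0.$$

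By (3.8), $\langle b(\tau),c\rangle<0$. Using (3.7) for the unit vectors of $C$ within $\rho$ of $c_0$, and (3.9) for the others, we get

$$\sigma_C(a(\tau+s))\le-\gamma s\quad\text{for all small }s>0. \tag{3.11}$$

Put $z=p(\tau)$ and $w=p'(\tau)$. Then $w\ne0$, since $a'(\tau)\ne0$. By (3.8), $p(t)\in P_C(S)$ for $|t|\le\delta$. So $z\in P_C(S)$ and $w\in T(P_C(S),z)$. As $w\in T_zM$, we have $I(z,w)=I(z)$. Hence $w\in P_C(K_z)$ and $0\in D''F(z,w)(0)$.

**Step 3: the efficient sector.** Let $\kappa>0$ be a common Lipschitz constant near $z$ for the maps $\nu_k$, $k\in I(z)$. For $0<\varepsilon<\gamma/\kappa$, put $w_\varepsilon=w+\varepsilon(0,c)$. With the indices $i,j$ that define $\alpha,\beta$, we have

$$\langle\nabla g_i(z),w_\varepsilon\rangle=0>\langle\nabla g_j(z),w_\varepsilon\rangle.$$

Thus $w_\varepsilon\in K_z\setminus T_zM$ and $i\in I(z,w_\varepsilon)$. By Lemma 2.4, there are $s_l\downarrow0$ and points $z_l=z+s_lw_\varepsilon+o(s_l)\in\Gamma$ with a common active index $k\in I(z,w_\varepsilon)$.

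Since $\langle\nu_k(z),c\rangle=0$, we have $\nu_k(z)\ne\beta(z)$. So (3.5) gives $\nu_k|_M=\alpha$, and in particular $\nu_k(p(\tau+s_l))=a(\tau+s_l)$. By (3.11), for large $l$,

$$\sigma_C(\nu_k(z_l))\le\sigma_C(a(\tau+s_l))+\kappa\|z_l-p(\tau+s_l)\|\le(-\gamma+\kappa\varepsilon)s_l+o(s_l)<0.$$

Therefore $z_l\in P_C(S)$, and $w+\varepsilon(0,c)\in T(P_C(S),z)$. This holds for all small $\varepsilon>0$. Hence $(0,c)\in T(T(P_C(S),z),w)$, which completes the proof of (3.6). □

**Theorem 3.9.** *Assume (A1)–(A3), and let $C_0$ be any ordering cone in $\mathbb R^m$, $m\ge2$. The following are equivalent.*

(a) *Every ordering cone is admissible for $F$ on $\Omega$.*

(b) *The admissible cones are dense among the ordering cones.*

(c) *The cone $QC_0$ is admissible for all $Q$ in a dense set of orthogonal matrices.*

(d) *The set $\mathcal E$ of corner normals is finite.*

*If $m\ge3$, they are also equivalent to:*

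(e) *Either $F(x)$ is smooth for every $x\in\Omega$, or there are one matrix $A$ and a vector-valued function $b$ on $\Omega$ such that $F(x)=\{y:Ay\le b(x)\}$ for every $x\in\Omega$.*

*If these conditions fail, then (3.6) occurs for every cone in a neighborhood of some orthogonal image of $C_0$.*

*Proof.* Clearly (a) implies (b) and (c), and (d) implies (a) by Proposition 3.6.

If (d) fails, Lemma 3.7 provides a ridge with a nonconstant side normal. Proposition 3.8 then gives the last assertion. Since $Q\mapsto QC_0$ is continuous, both (b) and (c) fail.

For $m\ge3$, (d) implies (e) by Proposition 3.5. Conversely, under (e), the set $\mathcal E$ is empty or consists of normalized rows of $A$. □

**Remark 3.10.** The theorem remains true if admissibility is defined by the first-order formula alone, by Lemma 3.1(ii). Taking $C_0=\mathbb R^m_+$ gives a statement about the Pareto order. Namely, if (d) fails, then (1.1) fails somewhere for the map $x\mapsto LF(x)$, ordered by $\mathbb R^m_+$, for an open set of invertible matrices $L$. This already happens for a ball in $\mathbb R^3$ cut by a half-space through its center. So the normality assumption of [13, Theorem 3.13] cannot be removed by a small perturbation of the ordering cone.

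The first example shows that (e) needs $m\ge3$, and that for $m=2$ the dependence on the parameter is decisive.

**Example 3.11.** Let $n=1$, $m=2$, $\Omega=\mathbb R$ and

$$F_1(x)=\{y:y_2\ge|y_1|+y_1^2+x^2\},\qquad F_2(x)=\{y:y_2\ge|y_1|+(y_1-x)^2\}.$$

Each map is given by two convex quadratic inequalities, and $F_1(0)=F_2(0)$. The corner normals of $F_1$ have the directions $(\pm1,-1)$. So every cone is admissible for $F_1$, although its values are neither smooth nor polyhedral. The corner normals of $F_2$ have the directions $(\pm1-2x,-1)$, $x\in\mathbb R$. So an open set of cones is not admissible for $F_2$.

In the remaining examples $n=0$ and $m=3$, and $F$ is a single closed convex set $A$ with nonempty interior. We verify admissibility as follows.

**Remark 3.12.** Let $y\in P_C(A)$, and suppose that $K=T(A,y)$ is polyhedral. Let $y+t_lw_l\in P_C(A)$ with $t_l\downarrow0$ and $w_l\to w$. Then $w$ lies on the boundary of $K$. By Lemma 3.1(ii), we must show that $w\in P_C(K)$. This holds in two cases.

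(i) If $w\in K\cap(-K)$, then $N_K(w)=N_A(y)$, which meets $U_C$.

(ii) If $A-y$ and $K$ agree near $t_lw_l$ for all large $l$, then $t_lw_l\in P_C(K)$, which is a closed cone.

Case (i) covers smooth points. Case (ii) covers points near which $A$ is polyhedral.

The next example shows that the regularity required in (A1) is sharp in the Hölder scale.

**Example 3.13.** For rational $r>1$, let

$$A_r=\{y\in\mathbb R^3:y_3\ge|y_1|+|y_1|^r+y_2^2\}.$$

This set is given by the semialgebraic convex functions $g_\pm(y)=\pm y_1+|y_1|^r+y_2^2-y_3$. It satisfies (A2) and is neither smooth nor polyhedral. If $r\ge2$, Theorem 3.9 gives an open set of cones that are not admissible. If $1<r<2$, the functions $g_\pm$ are locally $C^{1,r-1}$, and we claim that every cone is admissible.

Only the corners $y=(0,t,t^2)$ need attention. There $K=\{v:v_3\ge|v_1|+2tv_2\}$. Put $a=(1,2t,-1)$ and $e_1=(1,0,0)$. Since $y\in P_C(A_r)$, we have $a-\mu e_1\in U_C$ for some $\mu\in[0,2]$.

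Let $w$ and the points $y^l=y+t_lw_l$ be as in Remark 3.12. If the first coordinate of $w$ is zero, case (i) applies. By symmetry, suppose that it is positive. Then $y_1^l>0$ and $|y_2^l-t|=O(y_1^l)$ for large $l$. The normal at $y^l$ is

$$a+\eta_l(e_1+\xi_l)\in U_C,\qquad\eta_l=r(y_1^l)^{r-1},\qquad\xi_l=\big(0,\,2(y_2^l-t)/\eta_l,\,0\big).$$

Since $r<2$, we have $\xi_l\to0$. Thus $a-\mu(e_1+\xi_l)\in U_C$ for large $l$, and $a\in U_C$ by convexity. Hence $w\in P_C(K)$.

The same argument, with $a=(1,0,-1)$ and $\xi_l=0$, applies to the cylinder $\{y:y_3\ge|y_1|+y_1^2\}$. So lines must be excluded for (e) to follow.

Definability cannot be replaced by smoothness.

**Example 3.14.** Let $\chi$ be a concave $C^\infty$ function on $[0,1]$ with $\chi(s)=s$ near $0$ and $\chi(s)=2(1-s)$ near $1$. For $k\ge1$, put $\delta_k=\frac1k-\frac1{k+1}$ and

$$h(t)=(-1)^k2^{-k-1}\delta_k\,\chi\Big(\frac{t-1/(k+1)}{\delta_k}\Big),\qquad\frac1{k+1}\le t\le\frac1k.$$

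Extend $h$ by zero for $t\le0$, and by its tangent line at $1$ for $t\ge1$. The slopes match at the points $1/k$, and every derivative tends to zero as $t\downarrow0$. Hence $h\in C^\infty$.

Let $q_1,q_2$ vanish for $t\le0$ and satisfy $q_1''=\max(h'',0)$ and $q_2''=\max(-h'',0)$. They are convex and $C^\infty$, and $q_1-q_2=h$. On each interval above, the larger of the two is affine. So $q=\max(q_1,q_2)$ is piecewise affine away from $0$, has a kink at each $1/k$, and satisfies $q(t)=o(t)$ as $t\to0$.

The set

$$A=\{y:y_3\ge|y_1|,\ y_3\ge q_1(y_2),\ y_3\ge q_2(y_2)\}$$

satisfies (A1) and (A2) with $C^\infty$ data, and is neither smooth nor polyhedral. It is polyhedral near each of its points other than $0$. At $0$ we have $K=\{v:v_3\ge|v_1|\}$. Every $w\in K$ outside $K\cap(-K)$ has positive third coordinate, so Remark 3.12(ii) applies because $q(t)=o(t)$. Thus every ordering cone is admissible.

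Finally, the theorem concerns inequalities in the objective space. It does not extend to all linear images of such systems.

**Example 3.15.** Let

$$A=\{y:y_1\ge\xi_1^2,\ y_2\ge\xi_2^2,\ y_3=\xi_1+\xi_2\text{ for some }\xi\in\mathbb R^2\}=\{y:y_1,y_2\ge0,\ |y_3|\le\sqrt{y_1}+\sqrt{y_2}\}.$$

This set is semialgebraic, line-free and not polyhedral. A normal at a point $y$ represented by $\xi$ has the form $(-\lambda_1,-\lambda_2,\zeta)$, where

$$\lambda_i\ge0,\qquad\lambda_i(y_i-\xi_i^2)=0,\qquad\zeta=2\lambda_1\xi_1=2\lambda_2\xi_2.$$

Hence $0$ is the only corner, and there $K=\mathbb R^2_+\times\mathbb R$. If $w\in K$ is not in $K\cap(-K)$, then the last inequality defining $A$ is strict at $t_lw_l$ for large $l$. By Remark 3.12, every ordering cone is admissible.

## 4 Conclusions and Perspectives

For line-free feasible sets given by definable, jointly convex $C^{1,1}$ inequalities under the Slater condition, we have determined when the sensitivity formula (1.1) is independent of the ordering cone. It holds for all cones exactly when the set of corner normals is finite, and otherwise it fails for an open set of cones. With at least three objectives, the only maps of the first kind are those with smooth values and those with polyhedral values and a fixed constraint matrix.

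For general closed convex graphs, we have proved only the necessary condition of Proposition 3.2. Examples 3.13–3.15 show that a classification in that generality must allow ridges with infinite transversal curvature, accumulating facets and isolated corners. It would be interesting to find one for linear images of definable convex systems, which arise when there are more decision variables than objectives.
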